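# A Density-Contrast Transition in the Minimax Rate for Forecasting Distributions of Slowly Accelerating Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim's temporal–spatial lower bound for forecasting a distribution on $[0,1]^d$, $d\ge3$, from $M$ samples of its past has exponent $(k+1)/(d(k+1)+1)$ at smoothness order $k$. He later attained it for $k=1$ in a particle model, under a Lipschitz bound on the current velocity, and asked whether that bound is needed. We show that the answer depends on the numerical value of the density bounds.

Our particles agree to order $k$, at the present time, with straight-line motion along a gradient field. Their $(k+1)$-st derivative is at most $\varepsilon$ in $L^2$, and their density stays in $[1/\kappa,\kappa]$. The case $k=1$ is Kim's model. Suppose the design is dense, the horizon is short and the Lipschitz constant is unrestricted. If $\kappa$ exceeds a constant depending only on $k$, the minimax $W_2$-risk has order $M^{-1/(d+1)}$ for every $\varepsilon\in(0,1]$, which is the rate of ignoring the motion. At longer horizons $h\le1$ it lies between $h/\log M$ and $h$, up to constants. If instead $\kappa>1$ is below a constant depending only on $d$, Kim's exponent is minimax at short horizons for each fixed $\varepsilon>0$.

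We do not locate the critical value of $\kappa$. The lower bounds concern the particle model, not the class defined by covariant derivatives.

## 1 Introduction

A population that is sampled destructively can be seen only through independent snapshots. Recent snapshots are relevant to a forecast but few, and older ones are useful only if the intervening motion can be undone. The value of a smoothness assumption is that it lengthens the usable part of the record.

Kim [1] put a ceiling on this value. With $M$ samples spread densely in time and temporal smoothness of order $k$, every forecaster in dimension $d\ge3$ has worst-case $W_2$-risk at least of order
$$M^{-(k+1)/(d(k+1)+1)}.\tag{1}$$
For $k=0$, pooling recent samples attains this rate, $M^{-1/(d+1)}$.

A later version of that paper [2] attains (1) for $k=1$. Its model bounds the densities from both sides, bounds the acceleration of the particles, and takes the current velocity to be a gradient field with Lipschitz constant $\Lambda$. With zero acceleration the risk bound does not involve $\Lambda$, because the density bounds already control it. With positive acceleration the theorem needs $\Lambda H$ to stay bounded, where $H$ is the window. Whether any predictor attains the rate uniformly in $\Lambda$ is left open in [2, Section 7]. We answer this question when the density *contrast* $\kappa$ is large and when it is close to one. The two answers are opposite.

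**A ladder of velocity scales.** A velocity ripple of amplitude $\theta$ and wavelength $\ell$ focuses after time $\ell/\theta$. The density stays bounded only if something blurs the focus, and an acceleration $\varepsilon$ can do so only when $\theta^2\lesssim\varepsilon\ell$. This suggests that admissible ripples are too weak to matter. However, finer ripples that have already dispersed also blur the focus. A ladder of ripples can therefore support itself, with acceleration spent only on its finest rung. The contrast limits how quickly the amplitudes can grow along the ladder.

**Contributions.**

- **A stronger temporal–spatial lower bound.** For every $a>0$ and sufficiently high contrast, the smoothness budget $\varepsilon H^{k+1}$ in Kim's bound is multiplied by $\max(1,\Lambda H)^a$, for windows no shorter than the horizon or the spacing (Theorem 1).
- **Collapse to the order-zero rate.** At high contrast, with a dense design and unrestricted $\Lambda$, pooling is rate-optimal at short horizons and optimal up to a logarithm at longer ones. This holds however small $\varepsilon>0$ is (Theorem 2). Corollary 1 traces the dependence on $\Lambda$.
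- **No collapse at low contrast.** For $\kappa$ close to one, the density bounds force the velocity to be Lipschitz up to an error of the size of the smoothness budget (Proposition 2). Kim's matching rule then attains (1) uniformly in $\Lambda$, for dense designs and short horizons (Theorem 3).

| Contrast | Horizon | Minimax risk | Source |
|---|---|---|---|
| $1<\kappa\le\kappa_0$ | $h\le M^{-1/(d+1)}$ | $\asymp M^{-(k+1)/(d(k+1)+1)}$ | Theorem 3 and [1] |
| $\kappa\ge\kappa_1$ | $h\le M^{-1/(d+1)}$ | $\asymp M^{-1/(d+1)}$ | Theorem 2 |
| $\kappa\ge\kappa_1$ | $M^{-1/(d+1)}\le h\le1$ | between $ch/\log M$ and $Ch$ | Theorem 2 |

*Table 1. Rates for fixed $\varepsilon\in(0,1]$, unrestricted $\Lambda$, and snapshot spacing at most $M^{-1/(d+1)}$.*

**Technique.** We construct self-affine functions $V$, with Hölder exponent as close to one as desired, such that $x+tV(x)$ distorts Lebesgue measure by a bounded factor uniformly in $t$. A Lipschitz velocity can be turned into $V$ with very little acceleration. The resulting streams pass through one another and erase spatial patterns from all but the most recent snapshots. The low-contrast result uses a stopping-time decomposition and a compactness argument, whose limit is a harmonic gradient field.

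**Scope and outline.** Section 3 defines the model, Section 4 states the lower bounds, and Section 5 states the upper bound. Appendix A constructs the velocity, and Appendices B–D contain the remaining proofs.

## 2 Related work

**Forecasting from snapshots.** The closest works are [1] and [2]. Placing a spatial packing inside a short time window is the method of [1]. The time-weighted matching rule, and its analysis through potentials attached to individual observations, are due to [2]. Our Lemma 5 adapts that analysis.

Section 7 of [2] reports that matching can fail as $\Lambda H$ grows. The example, Proposition 11 there, is described as using nested intervals. It concerns one estimator, and the minimax question is explicitly left open. We do not use it and have not compared its details with our construction.

**Particle models and static rates.** Particle acceleration was used to measure the smoothness of curves of measures in [3, 4]. Martínez León and Niles-Weed [5] study regression with random trajectories, with a loss averaged over the design points. For static estimation in Wasserstein distance see [6].

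**Occupation densities.** Occupation measures of self-affine functions were studied by Kôno [7] and Bertoin [8]. Anttila, Bárány and Käenmäki [9] obtain bounded occupation densities for prevalent Hölder functions of exponent below $1/2$. For every exponent they obtain absolutely continuous projections of the graph measure in almost every direction. Shmerkin and Suomala [10] construct random fractal measures all of whose projections have Hölder densities. We need a graph of exponent above $1/2$ with two-sided bounds in a whole interval of directions, and we build one directly. The erasure of patterns by free streaming is the phase mixing of kinetic theory [11].

**Regularity by approximation.** Appendix D borrows pointwise inequalities of Hajłasz type [12] and the combination of compactness with covering arguments from Caffarelli and Peral [13]. Harmonic approximation of optimal maps was developed by Goldman and Otto [14]. Our flows are not assumed optimal, and density bounds at intermediate times take the place of minimality.

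## 3 Setup

Throughout, $d\ge3$ and $k\ge1$ are integers and $\Omega=[0,1]^d$. Let $n\ge2$ and $\Delta=1/(n-1)$. We observe $N$ points from each law $\mu_{-i\Delta}$, $0\le i<n$, and all $M=Nn$ points are independent. The target is $\mu_h$, where $0\le h\le1$.

**Definition 1 (Order-$k$ particle class).** The class $\mathcal G_k(\varepsilon,\Lambda,\kappa)$ consists of the curves $\mu_t=\mathrm{Law}(X_t)$, $-1\le t\le h$, with the following properties.

1. Each $X_t$ lies in $\Omega$ and has a density with values in $[1/\kappa,\kappa]$ there.
2. The map $t\mapsto X_t\in L^2$ is $C^k$, and its $k$-th derivative is $\varepsilon$-Lipschitz.
3. $\dot X_0=v(X_0)$ for a $\Lambda$-Lipschitz field $v=\nabla\phi$ tangent to the faces of $\Omega$, and $X_0^{(j)}=0$ for $2\le j\le k$.

The value $\Lambda=\infty$ denotes the union over all finite $\Lambda$. The minimax risk is
$$\mathcal R(\varepsilon,\Lambda,\kappa)=\inf_{\hat\nu}\ \sup_{\mu_\bullet\in\mathcal G_k(\varepsilon,\Lambda,\kappa)}\mathbb E\,W_2(\hat\nu,\mu_h).$$

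Taylor's formula gives
$$X_t=X_0+t\,v(X_0)+R_t,\qquad \|R_t\|_2\le\frac{\varepsilon|t|^{k+1}}{(k+1)!}.\tag{2}$$

For $k=1$ this is [2, Definition 1], with density bounds $1/\kappa$ and $\kappa$ and the observation period rescaled to unit length. One-step prediction is $h=\Delta$. The class contains every smooth curve on $\Omega$ with these density bounds and covariant acceleration at most $\varepsilon$. Indeed, the flow of the tangent velocity has acceleration $\partial_tv+v\cdot\nabla v$, which is a gradient and hence equals $\nabla_tv$. For $k\ge2$, Definition 1 is our extension of that model.

The packing curves of [1, Theorem 5 and Appendix B] are at rest to order $k$ at time zero. They belong to $\mathcal G_k(\varepsilon,0,\kappa)$ once their amplitude constant is small. Hence, for every $\kappa>1$,
$$\mathcal R(\varepsilon,0,\kappa)\ge c_{d,k,\kappa}\sup_{\Delta\le H\le1}\min\{\varepsilon H^{k+1},(MH)^{-1/d}\}.\tag{3}$$
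The following bounds are versions of [1, Theorem 6] and [2, Theorem 1]. Appendix C proves them in our setting.

**Proposition 1 (Two baseline forecasters).** *With $C=C(d,k,\kappa)$:*

*(i) If $\varepsilon\le1$, then $\mathcal R(\varepsilon,\infty,\kappa)\le C(h+M^{-1/(d+1)})$.*

*(ii) If $\max(\Delta,h)\le H\le1$ and $\Lambda H\le1/100$, then $\mathcal R(\varepsilon,\Lambda,\kappa)\le C(\varepsilon H^{k+1}+(MH)^{-1/d})$.*

## 4 Lower bounds at high contrast

**Theorem 1 (Amplified temporal–spatial lower bound).** *For every $a>0$ there are $\kappa_1(k,a)<\infty$ and $c=c(d,k,a)>0$ such that, for all $\kappa\ge\kappa_1(k,a)$, $\varepsilon>0$ and $0\le\Lambda<\infty$,*
$$\mathcal R(\varepsilon,\Lambda,\kappa)\ \ge\ c\sup_{\max(\Delta,h)\le H\le1}\min\Big\{\varepsilon H^{k+1}\max(1,\Lambda H)^a,\ H,\ (MH)^{-1/d}\Big\}.$$

For large $\Lambda$ the first term drops out, and the remaining two are those of order-zero smoothness. Write $\kappa_1=\kappa_1(k,1)$.

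**Theorem 2 (Collapse to the order-zero rate).** *Let $\kappa\ge\kappa_1$, $0<\varepsilon\le1$ and $\Delta\le M^{-1/(d+1)}$. The following bounds hold with constants depending only on $d,k,\kappa$.*

*(i) If $h\le M^{-1/(d+1)}$ and $\varepsilon^{-1}M^{(k+1)/(d+1)}\le\Lambda\le\infty$, then*
$$\mathcal R(\varepsilon,\Lambda,\kappa)\asymp M^{-1/(d+1)}.$$

*(ii) If $M^{-1/(d+1)}\le h\le1$, then*
$$\frac{c\,h}{\log M}\le\mathcal R(\varepsilon,\infty,\kappa)\le C\,h.$$

Take $k=N=\varepsilon=1$ and $h=\Delta$. The rate sought in [2] is then $M^{-2/(2d+1)}$, while the minimax rate over all $\Lambda$ is $M^{-1/(d+1)}$. So at high contrast no predictor attains the former rate uniformly.

**Corollary 1 (Dependence on the Lipschitz bound).** *Fix $\varepsilon\in(0,1]$, $\delta>0$, and $\kappa$ sufficiently large in terms of $d,k,\delta$. Let $\max(\Delta,h)\le M^{-1/(d+1)}$ and $\Lambda=M^\alpha$. Let $\alpha_*$ be the point of $\big[\frac1{d(k+1)+1},\frac1{d+1}\big]$ nearest to $\alpha$. Then, with constants independent of $M$,*
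$$c\,M^{-(1-\alpha_*)/d-\delta}\le\mathcal R(\varepsilon,\Lambda,\kappa)\le C\,M^{-(1-\alpha_*)/d}.$$

*Proof.* For the upper bound, use Proposition 1(ii) with $H=M^{-\alpha_*}/100$ if this is at least $M^{-1/(d+1)}$. Otherwise use Proposition 1(i).

For the lower bound, assume $\delta\le1/(d(k+1)+1)$ and apply Theorem 1 with $a=k/\delta$. If $\alpha<\alpha_*$, take $H=M^{-\alpha_*}$, so that $H^{k+1}=(MH)^{-1/d}$. Otherwise take $H=M^{\delta-\alpha_*}$. Then $(\Lambda H)^a\ge M^k\ge H^{-k}$ and $H\ge(MH)^{-1/d}$. In both cases the minimum in Theorem 1 is at least $\varepsilon(MH)^{-1/d}$. ∎

In the intermediate range of $\alpha$, the restriction $H\lesssim1/\Lambda$ of [2] thus gives the right exponent, up to an error that vanishes as the contrast grows.

## 5 Matching upper bound at low contrast

Call $G:\Omega\to[0,\infty)$ a *defect of $v$ at scale $H$* if there is a real function $\tilde\phi$ such that, for all $x,y\in\Omega$,
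$$
\begin{aligned}
H\,|v(x)-v(y)|&\le\tfrac1{100}|x-y|+G(x)+G(y),\\
H\,|\tilde\phi(y)-\tilde\phi(x)-v(x)\cdot(y-x)|&\le\tfrac1{100}|x-y|^2+G(x)^2+G(y)^2.
\end{aligned}\tag{4}
$$

**Proposition 2 (Low contrast forces regularity).** *There are $\kappa_0=\kappa_0(d)>1$ and $C=C(d)$ with the following property. For every curve in $\mathcal G_k(\varepsilon,\infty,\kappa_0)$ and every $0<H\le1$, the velocity $v$ has a defect $G$ at scale $H$ with $\|G\|_{L^2(\Omega)}\le C\varepsilon H^{k+1}$.*

**Theorem 3 (Upper bound uniform in $\Lambda$).** *If $1<\kappa\le\kappa_0$, then for every $\varepsilon\ge0$,*
$$\mathcal R(\varepsilon,\infty,\kappa)\le C_{d,k}\inf_{\max(\Delta,h)\le H\le1}\big(\varepsilon H^{k+1}+(MH)^{-1/d}\big).\tag{5}$$
*Time-weighted matching attains this bound. In particular, for fixed $\varepsilon>0$ and $\max(\Delta,h)\le M^{-1/(d(k+1)+1)}$, the minimax rate is (1) for every $\Lambda\in[0,\infty]$.*

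## 6 Discussion

**Remark 1 (A critical contrast).** The classes increase with $\kappa$, so the contrasts for which (5) holds with some finite constant form an interval. By Theorems 2 and 3, its right endpoint is finite and greater than one. The density bounds therefore affect the exponent as well as the constant.

**Remark 2 (Discontinuity at zero acceleration).** Take $k=1$ and $h=1$. For $\varepsilon=0$, [2, Theorem 1] gives risk $O(M^{-1/d})$ uniformly in $\Lambda$, at any fixed contrast. Under the assumptions of Theorem 2, every positive $\varepsilon$ raises this to at least $c/\log M$, even if $\varepsilon$ tends to zero arbitrarily fast with $M$.

**Remark 3 (The obstruction is statistical).** The exact past determines $\int\nabla f\cdot v\,d\mu_0$ for all smooth $f$, and hence determines the gradient field $v$. By (2), it permits a forecast with error at most $\varepsilon h^{k+1}/(k+1)!$, for every $\Lambda$ and $\kappa$. The loss in Theorem 2 comes entirely from observing finite snapshots.

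**Limitations and outlook.** The constant $\kappa_0$ comes from compactness, $\kappa_1$ is not optimized, and the rates between them are unknown. We also leave open the logarithmic gap in Theorem 2(ii). Particles cross in our examples, so their velocity is not the Wasserstein tangent velocity at all times. The lower bounds therefore do not refute Conjecture 1 of [1], which concerns covariant derivatives.

## Appendix A. A self-affine velocity

Fix an integer $q\ge6$ and put $m=5q$. Constants in this appendix may depend on $q$.

**The profile.** Define a walk $s_0,\dots,s_m$ with steps $\pm1$ as follows. It begins with $0,-1,0,1,0,1$. It then crosses each edge $[i,i+1]$, $1\le i\le q-2$, five times in succession. From $q-1$ it continues with $q,q-1,q,q+1,q$. Set $\psi_0(x)=x$ on $[0,1]$ and
$$\psi_{j+1}\Big(\frac{i+x}m\Big)=\frac{s_i+(s_{i+1}-s_i)\psi_j(x)}q,\qquad 0\le i<m,\quad 0\le x\le1.$$
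This iteration is a contraction in the uniform norm. Its limit $\psi$ is continuous, takes values in $[-\frac15,\frac65]$, and has $\psi(0)=0$ and $\psi(1)=1$.

Define a continuous 4-periodic function $\Psi$ by setting $\Psi(i+x)$ equal to $\psi(x)$, $1-\psi(x)$, $-\psi(x)$, $\psi(x)-1$ for $i=0,1,2,3$. A *level-$j$ interval* is $I=[x_I,x_I+m^{-j}]$ with $x_I\in m^{-j}\mathbb Z$. On such an interval,
$$\Psi(x_I+m^{-j}x)=\Psi(x_I)\pm q^{-j}\psi(x).\tag{6}$$
Thus the level-$j$ linear interpolant of $\Psi$ has slopes $\pm5^j$ and uniform error at most $2q^{-j}$. Also $\Psi$ is Hölder with exponent $\beta=\log q/\log m<1$.

**Its occupation density.** The walk crosses the edges with lower endpoints $-1,0,\dots,q$ respectively $2,3,5,\dots,5,3,2$ times. The lower endpoint of a uniformly chosen step therefore has the law of $D+\xi$. Here $D$ is uniform on $\{0,\dots,q-1\}$, and $\xi$ is independent and equals $-1,0,1$ with probabilities $\frac25,\frac15,\frac25$.

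Let $U$ be uniform on $[0,1]$, and let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. By induction, $\psi_j(U)$ has the law of $U+\sum_{i\le j}\xi_iq^{-i}$. The induction uses that this law is symmetric about $\frac12$, so that upward and downward steps contribute alike, and that $(D+U)/q$ is uniform. Hence $\psi(U)$ has density
$$\varphi(y)=\mathbb P(y-1\le Z\le y),\qquad Z=\sum_{i\ge1}\xi_iq^{-i}\in[-\tfrac15,\tfrac15].$$
This density is symmetric about $\frac12$, is at least $\frac12$ on $[0,1]$, and equals $1$ on $[\frac15,\frac45]$.

Two digit sequences that first differ at place $i$ give values of $Z$ at least $\frac35q^{-i}$ apart. An interval shorter than $\frac35q^{-j}$ therefore has $Z$-probability at most $(2/5)^j$. So $\varphi$ is Hölder with exponent $\gamma=\log(5/2)/\log q$.

**Lemma 1 (Stability under a drift).** *Let $g:[0,1]\to\mathbb R$ satisfy $g(0)=0$ and $\mathrm{Lip}(g)\le s\le1$. Then $(\psi+g)(U)$ has a continuous density $\varphi_g$, and $\|\varphi_g-\varphi\|_\infty\le Cs^\gamma$.*

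*Proof.* Let $g_j$ equal $g(x_I)$ on each level-$j$ interval $I\subset[0,1]$. By (6) and the symmetry of $\varphi$, the variable $(\psi+g_j)(U)$ has a density of the form
$$p_j(y)=5^{-j}\sum_I\varphi\big(q^j(y-y_I)\big),\qquad p_0=\varphi.$$
Passing from $g_j$ to $g_{j+1}$ shifts the contribution of each of the $m$ children of $I$ by at most $sm^{-j}$. The contribution of $I$ therefore changes by at most $C5^{-j}(s5^{-j})^\gamma$, and only where $|y-y_I|\le3q^{-j}$.

For fixed $y$, each such $I$ gives mass $m^{-j}$ to $[y-5q^{-j},y+5q^{-j}]$ under $p_j$. There are thus at most $10\cdot5^j\|p_j\|_\infty$ of them, and
$$\|p_{j+1}-p_j\|_\infty\le Cs^\gamma5^{-j\gamma}\|p_j\|_\infty.$$
The factors are summable. So the $p_j$ are uniformly bounded and converge uniformly to a limit within $Cs^\gamma$ of $\varphi$. Since $g_j\to g$ uniformly, the limit is the required density. ∎

For an integer $P\ge1$, let $\Psi^P=\Psi\,\mathbf 1_{[0,8P]}$.

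**Lemma 2 (Two-sided density bounds).** *There is $K=K(q)$ with the following property. Let $g:\mathbb R\to\mathbb R$ be Lipschitz with $\frac12\le g'\le\frac32$, and let $|\sigma|\le P$. Then $f=g+\sigma\Psi^P$ pushes Lebesgue measure on $\mathbb R$ to a density with values in $[1/K,K]$.*

*Proof.* Assume $\sigma\ne0$. Fix a large constant $\tau_0\ge32$, and let $j\ge0$ be minimal with $\tau:=|\sigma|5^j\ge\tau_0$. On a level-$j$ interval $I\subset[0,8P]$, (6) gives
$$f(x_I+m^{-j}x)=f(x_I)\pm\tau m^{-j}\big(\psi(x)+g_I(x)\big),$$
where $g_I(0)=0$ and $\mathrm{Lip}(g_I)\le3/(2\tau)$. By Lemma 1 and the properties of $\varphi$, for $\tau_0$ large the density contributed by $I$:

- is at most $2/\tau$;
- vanishes farther than $3\tau m^{-j}$ from $f(x_I)$;
- is at least $1/(4\tau)$ between the values of $f$ at the endpoints of $I$.

*Upper bound.* Points outside $[0,8P]$ contribute at most $2$. Suppose $I$ and $I'$ both contribute at $y$, and write $|x_I-x_{I'}|=rm^{-j}$. Then
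$$r/2\le6\tau+|\sigma|m^j\,|\Psi(x_I)-\Psi(x_{I'})|.$$
If $j=0$, the last term is at most $3\tau$. If $j>0$, it is at most $C\tau r^\beta$ with $\tau<5\tau_0$, which forces $r\le C$. In both cases $O(\tau)$ intervals contribute, so the density is bounded.

*Lower bound.* If $y\notin[g(0),g(8P)]$, the points outside $[0,8P]$ contribute at least $2/3$. Otherwise $y=g(x_*)$ with $x_*\in[0,8P]$.

If $j>0$, then $f(0)\le y\le f(8P)$ shows that the endpoint values of some $I$ bracket $y$. This interval contributes at least $1/(20\tau_0)$.

If $j=0$, then $32\le\tau\le P$, and $[x_*-\tau/2,x_*+\tau/2]\cap[0,8P]$ contains at least $\tau/16$ periods $[4i,4i+4]$. On each of them $|g-y|\le3\tau/4$, while $f-g$ takes both values $\pm\tau$ at integer points. Each such period therefore contains an interval whose endpoint values bracket $y$. Together they contribute at least $1/64$. ∎

Now fix $a>0$, take $q=\lceil5^{k+a}\rceil$, and set $\kappa_1(k,a)=2K(q)$. For $P\ge1$ and $0<\theta\le1/24$, put
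$$\ell=\frac1{24P},\qquad T=\frac\ell\theta,\qquad V(x)=\theta\,\Psi^P\Big(\frac{x-1/3}\ell\Big).$$
The function $V$ is supported in $[\frac13,\frac23]$.

**Lemma 3 (Reaching a rough velocity).** *There is $c=c(k,a)>0$ such that, if*
$$\ell\le c\,\varepsilon T^{k+1}\max(1,\Lambda T)^a,\tag{7}$$
*there are maps $f_t:[0,1]\to[0,1]$, $|t|\le1$, with the following properties.*

*(i) $|f_t(x)-x|\le2\theta|t|$, and $f_t=\mathrm{id}+tV$ whenever $|t|\ge\min(T,1/\Lambda)$.*

*(ii) Each $f_t$ pushes the uniform law to a density with values in $[1/K,K]$.*

*(iii) If $U$ has any density on $\Omega$ with values in $[\frac12,\frac32]$, then $X_t=(f_t(U_1),U_2,\dots,U_d)$ defines a curve in $\mathcal G_k(\varepsilon,\Lambda,2K)$.*

*Proof.* Let $L=\max(\Lambda,1/T)$. If $\Lambda T<1$, take $v=0$. Otherwise choose $J$ with $5^J\le LT<5^{J+1}$, and obtain $v$ from $V$ by replacing $\Psi$ with its level-$J$ interpolant. In both cases
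$$\mathrm{Lip}(v)\le\Lambda,\qquad \|V-v\|_\infty\le C\theta(LT)^{-k-a}.$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ near zero and vanishes outside $(-\frac12,\frac12)$. Set
$$f_t(x)=x+t\chi(Lt)\,v(x)+t\big(1-\chi(Lt)\big)V(x).$$
Property (i) is immediate. The map $f_t$ is the identity outside $[\frac13,\frac23]$ and moves points by at most $1/12$, so it preserves $[0,1]$ and its complement.

The function $x+t\chi(Lt)v(x)$ has slopes in $[\frac12,\frac32]$, and $\theta/\ell\le P$. Lemma 2, in the coordinate $(x-\frac13)/\ell$, gives (ii) and hence the density bounds in (iii).

Near $t=0$ we have $f_t=\mathrm{id}+tv$, and $v(x_1)e_1$ is a gradient tangent to the faces. Finally, (7) gives
$$|\partial_t^{k+1}f_t|\le CL^k\|V-v\|_\infty\le C\ell\,T^{-k-1}(LT)^{-a}\le\varepsilon.\qquad∎$$

## Appendix B. Proofs of the lower bounds

### Proof of Theorem 1

Fix $H$, and let $r$ be the minimum in the statement. Let $c_1(d)\le1$ and $c_2(d,k,a)\le1/24$ be small constants, chosen in that order. Take $P$ with $c_2r/2\le\ell\le c_2r$, and set $T=H/c_1$ and $\theta=\ell/T$. Then $\theta\le1/24$ and (7) holds, so Lemma 3 provides maps $f_t$.

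**Packing.** Tile $[\frac13,\frac23]\times[0,1]^{d-1}$ by $\frac13(8\ell)^{-d}$ cubes $Q$ of side $8\ell$. Bisect each cube in the first coordinate, so that each half spans one period of $V$. Let $b_Q$ equal $1$ on the first half, $-1$ on the second, and $0$ elsewhere. For signs $\omega=(\omega_Q)$, let $\mu^\omega_t$ be the curve of Lemma 3 with initial density
$$\rho_\omega=1+\tfrac12\sum_Q\omega_Qb_Q.$$

**Separation.** Let $\Gamma$ be the union of the boundaries of the half-cubes. The function
$$\zeta=(\rho_\omega-\rho_{\omega'})\,\mathrm{dist}(\cdot,\Gamma)$$
is 1-Lipschitz. The mean of $\mathrm{dist}(\cdot,\Gamma)$ over a cube is $c_d\ell$ for some $c_d>0$. By time $h$, each particle has moved at most $2\theta H=2c_1\ell$. With $c_1\le c_d/4$, this gives
$$W_2(\mu_h^\omega,\mu_h^{\omega'})\ge\int\zeta\,d(\mu_h^\omega-\mu_h^{\omega'})\ge\frac{c_d\ell}2\,(8\ell)^d\,d_{\rm Ham}(\omega,\omega').\tag{8}$$

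**Information in the snapshots.** Suppose $\omega$ and $\omega'$ differ only at $Q=Q_1\times Q'$, where $Q_1$ is an interval. At time $t$ the two densities differ by $\pm e_t(y_1)\mathbf 1_{Q'}(y')$. Here $e_t$ is the density of the image under $f_t$ of the signed measure $b_Q\,dx_1$. Thus $\|e_t\|_1\le8\ell$ and $\|e_t\|_\infty\le K$.

Let $\tau=|t|/T\ge1$, so that $f_t=\mathrm{id}+tV$. Split $Q_1$ into eight intervals $I$ of length $\ell$, with left endpoints $x_I$. By Lemma 1, the image of Lebesgue measure on $I$ has density
$$\frac1\tau\,\varphi\Big(\pm\frac{y-f_t(x_I)}{\tau\ell}\Big)+O(\tau^{-1-\gamma}).\tag{9}$$
Pair each $I$ in the first half with $I+4\ell$. The two intervals have opposite weights $b_Q$ and the same sign in (9), and their values $f_t(x_I)$ differ by $4\ell$. Hölder continuity of $\varphi$ gives $\|e_t\|_\infty\le C\tau^{-1-\gamma}$.

All densities are at least $1/(2K)$. Bounding Kullback–Leibler divergence by $\chi^2$-divergence, and using $T\ge\Delta$, we find that the divergence between the two full experiments is at most
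$$CN\ell^d\sum_{i\ge0}\min\Big\{1,\Big(\frac T{i\Delta}\Big)^{1+\gamma}\Big\}\le C\,\frac{NT}\Delta\,\ell^d\le CMH\ell^d\le Cc_2^d.$$
Choose $c_2$ so that this is at most $1/2$. By Assouad's lemma [15, Theorem 2.12], every estimator of $\omega$ then gets at least a quarter of the signs wrong in expectation, for some $\omega$. Apply this to the $\hat\omega$ whose target is nearest to $\hat\nu$. The triangle inequality and (8) give risk at least $c\ell\ge c'r$. ∎

### Proof of Theorem 2

The upper bounds are Proposition 1(i). The lower bound in (i) is Theorem 1 with $a=1$ and $H=M^{-1/(d+1)}$. It remains to prove the lower bound in (ii).

Take $a=1$ and $\theta=1/24$, and write $V_P$ for $V$. For each $P$, choose a finite $\Lambda$ so large that (7) holds and $1/\Lambda\le\min(\Delta,h)$. Then $f_t=\mathrm{id}+tV_P$ at every observation time and at time $h$. The value of $V_P$ at a uniform point of a period has density
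$$\varpi(u)=\frac{\varphi(u/\theta)+\varphi(-u/\theta)}{2\theta},$$
which equals $12$ on $[\theta/5,4\theta/5]$.

**A pattern that appears at time $h$.** Let $j=\lceil\log(2M)\rceil$. Choose smooth functions $\eta,\vartheta$ with values in $[0,1]$ such that:

- $\eta$ is supported in $(0.4,0.6)$ and equals $1$ on $[0.45,0.55]$;
- $\vartheta$ is supported in $(\theta/5,4\theta/5)$ and equals $1$ on $[2\theta/5,3\theta/5]$;
- their derivatives of each order $i\le j$ are bounded by $(C_0j)^i$, where $C_0\ge100$ is absolute.

These standard cutoffs are obtained by convolving an indicator with $j$ smooth probability densities of width $c/j$. Set $\Xi=3eC_0j/h$ and
$$A(x,u)=\eta(x+hu)\cos\big(\Xi(x+hu)\big)\vartheta(u).$$
This function vanishes unless $x\in(\frac13,\frac23)$. Apply Lemma 3 with the initial probability densities
$$\rho_P^\pm(x)=1\pm\tfrac12A\big(x_1,V_P(x_1)\big)\cos(2\pi x_2).$$

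**The limit at nonzero times.** Fix $t\ne0$ and a bounded uniformly continuous function $F(x,u)$. As $P\to\infty$, the image of $F(x,V_P(x))\mathbf 1_{[1/3,2/3]}\,dx$ under $\mathrm{id}+tV_P$ has a density converging in $L^\infty$ to
$$\int_{1/3}^{2/3}F\Big(x,\frac{y-x}t\Big)\,\varpi\Big(\frac{y-x}t\Big)\,\frac{dx}{|t|}.$$
To see this, consider a period with left endpoint $x_0$. A point of it that is sent to $y$ has weight $F(x_0,(y-x_0)/t)+o(1)$. By (9), the period contributes the unweighted density $4\ell|t|^{-1}[\varpi((y-x_0)/t)+o(1)]$. The errors are uniform, and summing over periods gives a Riemann sum for the integral.

Take $F=1$ and $F=A$. At time $h$ and at each negative observation time, the densities of the two curves converge to
$$\bar\rho_t^\pm(y)=\bar\rho_t(y_1)\pm\tfrac12D_t(y_1)\cos(2\pi y_2),$$
where $\bar\rho_t$ does not depend on the sign and
$$D_t(y)=12\int\eta\big(y+(h-t)u\big)\,\vartheta(u)\cos\big(\Xi y+\Xi(h-t)u\big)\,du.$$

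**The snapshot at time zero.** Define $\bar\rho^\pm_0$ by the same formulas, with $\bar\rho_0=1$. For almost every $(x^1,\dots,x^N)$, the numbers $1$ and $6(x^i_1-\frac13)$, $i\le N$, are rationally independent. Weyl's equidistribution theorem then gives
$$\frac1{P_0}\sum_{P_0<P\le2P_0}\ \prod_{i=1}^N\rho_P^\pm(x^i)\ \longrightarrow\ \prod_{i=1}^N\bar\rho_0^\pm(x^i).$$
The convergence also holds in $L^1$, since the terms are uniformly bounded.

For each sign, give $P$ the uniform prior on the integers in $(P_0,2P_0]$. As $P_0\to\infty$, the mixture law of all the data converges in total variation to the law of independent snapshots from $\bar\rho_t^\pm$. The targets converge to $\bar\rho_h^\pm$ in $W_2$, uniformly over the prior.

**The two-point bound.** For $-1\le t\le0$ we have $h\le h-t\le2$. Integrating by parts $j$ times gives
$$\|D_t\|_\infty\le\Big(\frac{3C_0j}{\Xi h}\Big)^j=e^{-j}\le\frac1{2M}.$$
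So the two limiting data laws are within $1/2$ in total variation.

At the target time, $D_h(y)=c_\vartheta\,\eta(y)\cos(\Xi y)$ with $c_\vartheta\ge1/10$. Testing against $\cos(\Xi y_1)\cos(2\pi y_2)$ gives $W_2(\bar\rho_h^+,\bar\rho_h^-)\ge c/\Xi$. By Le Cam's two-point argument, the average of the two Bayes risks of any forecaster is at least $c/(4\Xi)-o(1)$. Letting $P_0\to\infty$ gives the lower bound $c'h/\log M$. ∎

## Appendix C. Proofs of the upper bounds

The first lemma is standard. We include its proof because the lower density bound is needed for $d=3,4$.

**Lemma 4 (Empirical measures).** *Let $\mu$ have density at least $1/\kappa$ on $\Omega$, and let $\hat\mu$ be the empirical measure of $m$ independent draws. Then $\mathbb E\,W_2^2(\hat\mu,\mu)\le C_{d,\kappa}m^{-2/d}$.*

*Proof.* Let $\hat p_j,p_j$ be the histograms of $\hat\mu,\mu$ on dyadic cubes of side $2^{-j}$, and put $e_j=\hat p_j-p_j$. Then $\mathbb E\|e_j\|_2^2\le2^{jd}/m$. The difference $e_j-e_{j-1}$ has mean zero on each cube of side $2^{1-j}$, so Poincaré's inequality bounds its $\dot H^{-1}$ norm by $C2^{-j}\|e_j\|_2$.

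Peyre's inequality $W_2(\nu,\nu')\le2\|\nu-\nu'\|_{\dot H^{-1}(\nu)}$ [16], applied with $\nu=p_J\ge1/\kappa$, now gives
$$\big(\mathbb E\,W_2^2(\hat\mu,\mu)\big)^{1/2}\le C2^{-J}+Cm^{-1/2}\sum_{j\le J}2^{j(d/2-1)}.$$
Take $2^J\asymp m^{1/d}$. ∎

We recall the rule of [2]. Let $H\le1$ be a positive multiple of $\Delta$. The observations at times in $[-H/4,0]$ and in $[-H,-3H/4]$ form two groups of equal size $m\ge MH/8$. Match the groups bijectively with minimal total cost, where a recent point $Y$ at time $s$ and an old point $Y'$ at time $t$ cost $|Y-Y'|^2/(2(s-t))$. Output the empirical measure of the points
$$Y+(h-s)\frac{Y-Y'}{s-t}.$$
Projecting these points onto $\Omega$, as in [2], can only reduce the error.

**Lemma 5 (Matching with a defect).** *If $h\le2H$ and $G$ is a defect of $v$ at scale $H$, this rule has risk at most*
$$C_{d,k,\kappa}\big(\|G\|_{L^2(\Omega)}+\varepsilon H^{k+1}+(MH)^{-1/d}\big).$$

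*Proof.* Realize each observation on an independent copy of $X$. By (2), write $Y=x+sv(x)+R$ and $Y'=y+tv(y)+R'$. Then
$$Y-Y'=(s-t)v(x)+D,\qquad D=x-y+t\big(v(x)-v(y)\big)+R-R'.$$
Let $\Phi(x,s,R)=\tilde\phi(x)+\frac s2|v(x)|^2+v(x)\cdot R$. Adding $\Phi(y,t,R')-\Phi(x,s,R)$ to the cost of each pair does not change the optimal matchings. The modified cost equals
$$\frac{|D|^2}{2(s-t)}+\big[\tilde\phi(y)-\tilde\phi(x)-v(x)\cdot(y-x)\big]+\frac t2|v(x)-v(y)|^2+\big(v(y)-v(x)\big)\cdot R'.$$
Put $E^2=G(x)^2+G(y)^2+|R|^2+|R'|^2$. By (4) and $H/2\le s-t\le H$, the modified cost multiplied by $H$ lies between
$$\tfrac14|x-y|^2-CE^2\qquad\text{and}\qquad2|x-y|^2+CE^2.$$
The sum of $E^2$ over the pairs is the same for every matching. Compare the chosen matching with one that minimizes $\sum|x-y|^2$. The points $x$ and $y$ form two samples from $\mu_0$, so Lemma 4 gives, for the chosen matching,
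$$\mathbb E\,\frac1m\sum\big(|x-y|^2+|D|^2\big)\le C\big(m^{-2/d}+\|G\|_2^2+\varepsilon^2H^{2k+2}\big).$$
Each output point is $x+hv(x)+R+\frac{h-s}{s-t}D$. It is within $|R|+|R_h|+5|D|$ of the position of the recent particle at time $h$. These positions are independent draws from $\mu_h$, and a second application of Lemma 4 finishes the proof. ∎

**Proof of Proposition 1.** For (i), equation (2) at $t=-1$ gives $\|v(X_0)\|_2\le\sqrt d+1$. Hence $\|X_t-X_0\|_2\le C|t|$. Pool the observations at times in $[-H,0]$, of which there are at least $MH/2$, and couple each to its position at time zero. By Lemma 4 the risk is at most $C(H+h+(MH)^{-1/d})$. Take $H=M^{-1/(d+1)}$.

For (ii), round $H$ down to a multiple of $\Delta$, which at most halves it. Apply Lemma 5 with $G=0$ and $\tilde\phi=\phi$. ∎

**Proof of Theorem 3.** Round $H$ in the same way, and combine Lemma 5 with Proposition 2. For the last assertion, take $H=M^{-1/(d(k+1)+1)}$ in (3) and (5). ∎

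## Appendix D. Regularity at low contrast

For a cube $Q$, let $\ell_Q$ be its side, $x_Q$ its centre and $rQ$ its concentric dilate. Let $v_Q$ be the mean of $v$ over $3Q$, and put
$$\operatorname{osc}_Q(v)=\big(\operatorname{avg}_{3Q}|v-v_Q|^2\big)^{1/2}.$$
Let $Q_0=[-\frac12,\frac12]^d$. Lipschitz constants of the approximating fields $u$ below refer to the maximum norm.

### D.1 A local rigidity lemma

A *configuration* consists of a Lipschitz gradient field $v$ on $\mathbb R^d$, a $\sigma$-finite measure $\mathbf P$, and jointly measurable $\mathbb R^d$-valued maps
$$X_{-s}=X_0-sv(X_0)+R_{-s},\qquad0\le s\le1.$$
Write $\mathcal E(s)=\int_{\{X_0\in5Q_0\}}|R_{-s}|^2\,d\mathbf P$.

**Lemma 6 (Local rigidity).** *For all $\iota,B>0$ there is $c_0>0$ with the following property. For every $\lambda\ge1$ there is $\tau\in(0,1)$ such that no configuration satisfies all of these conditions:*

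*(a) every $(X_{-s})_\#\mathbf P$ has a density between $(1+\tau^2)^{-1}$ and $1+\tau^2$ on $\mathbb R^d$;*

*(b) $\int_{5Q_0}|v|^2\le B$ and $\operatorname{osc}_{Q_0}(v)\ge\iota$;*

*(c) $\|v-u\|_{L^2(5Q_0)}\le c_0$ for some $\lambda$-Lipschitz field $u$;*

*(d) $\mathcal E(\tau)+\int_0^1\mathcal E(s)\,ds\le\tau^4$;*

*(e) $\mathbf P(X_{-\tau}\in4Q_0,\ X_0\notin5Q_0)\le B\tau^2$.*

The essential point is that $c_0$ does not depend on $\lambda$.

*Proof.* Suppose that, for some $c_0$ and $\lambda$, such configurations exist along a sequence $\tau\to0$. Passing to a subsequence, $v_\tau$ converges weakly in $L^2(5Q_0)$ to a curl-free field $\bar v$, and $u_\tau$ converges uniformly on $5Q_0$. Condition (c) gives $\limsup\|v_\tau-\bar v\|_2\le2c_0$. Hence
$$\int_{5Q_0}|\bar v|^2\le B,\qquad\operatorname{osc}_{Q_0}(\bar v)\ge\iota-2c_0.$$

Let $f$ be smooth and supported in the interior of $4Q_0$. By (a),
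$$\int\big(f(X_{-\tau})-f(X_0)\big)\,d\mathbf P=O(\tau^2).$$
By (e) we may restrict this integral to $X_0\in5Q_0$, and by (d) we may then drop $R_{-\tau}$, each at a cost $O(\tau^2)$. Taylor's formula with (a) and (b) gives $\tau\int\nabla f\cdot v_\tau\,dx=O(\tau^2)$. So $\bar v$ is divergence-free in the interior of $4Q_0$. Being also curl-free, it is harmonic there.

Next let $f\ge0$ be smooth with compact support in $(0,1)\times\mathbb R^d$. Conditions (a) and (d) give, in the limit,
$$\int_0^1\!\!\int_{3Q_0}f\big(s,x-s\bar v(x)\big)\,dx\,ds\le\iint f+Cc_0\|\nabla_xf\|_\infty.\tag{10}$$

If the lemma were false, we would obtain such a field $\bar v$ for every $c_0>0$. Let $c_0\to0$. By interior estimates for harmonic functions, a subsequence converges in $C^1(3Q_0)$ to a nonconstant field $v_*$. Its Jacobian is symmetric and trace-free, and it satisfies (10) with no error term.

By continuity in $s$, each map $\mathrm{id}-sv_*$, $0<s<1$, sends Lebesgue measure on $3Q_0$ to a measure with density at most one. For small $s$ this map is a diffeomorphism onto its image, so throughout $3Q_0$,
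$$1\le\det(I-s\nabla v_*)=1-\frac{s^2}2\operatorname{tr}\big((\nabla v_*)^2\big)+O(s^3).$$
Since $\nabla v_*$ is symmetric, this forces $\nabla v_*=0$, a contradiction. ∎

### D.2 Proof of Proposition 2

**Step 1 (reflection and stopping cubes).** Extend $\phi$ to $\mathbb R^d$ by even reflection across the faces of $\Omega$. The boundary condition makes $v=\nabla\phi$ Lipschitz and periodic. Place a reflected copy of the process in every unit cube, and let $\mathbf P$ be the sum of their laws. Then the decomposition (2) still holds, and every $X_t$ has a density in $[1/\kappa_0,\kappa_0]$ on $\mathbb R^d$. We will choose $\kappa_0\le2$.

Let $\iota\in(0,1)$, to be fixed in Step 2. For $0<w\le H$, call a dyadic cube $Q$ *$w$-bad* if
$$\operatorname{osc}_Q(v)>\iota\,\ell_Q/w.$$
Since $v$ is bounded, the sides of bad cubes are bounded uniformly in $w$. Choose a period $2^p\ge2$ that is at least 100 times this bound. All objects below are invariant under $2^p\mathbb Z^d$, and global sums and integrals are taken per period. No constant depends on $p$.

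Let $\mathcal M_w$ be the family of maximal $w$-bad cubes, and put
$$S(w)=\sum_{Q\in\mathcal M_w}\ell_Q^{d+2}<\infty.$$
Since $v$ is Lipschitz, $S(w)=0$ for all sufficiently small $w$. The size of the Lipschitz constant plays no other role.

For $x\in Q\in\mathcal M_w$, put $\ell(x)=\ell_Q$ and $e(x)=w|v(x)-v_Q|$. Set both to zero outside these cubes, and let $G_w=\ell+e$. The parent of $Q$ is not bad, and its threefold dilate contains $5Q$. Therefore
$$w^2\int_{5Q}|v-v_Q|^2+\int_QG_w^2\le C\ell_Q^{d+2},\qquad\int G_w^2\le CS(w).\tag{11}$$

**Step 2 (pointwise inequalities).** No dyadic cube that contains $x$ and has side greater than $\ell(x)$ is bad. Telescoping the means $v_Q$ along these cubes gives
$$w\operatorname{avg}_{B(x,r)}|v-v(x)|\le C\big(\iota r+e(x)\big)\qquad\text{for } r\ge\ell(x),\ r>0,\tag{12}$$
with $C$ depending only on $d$. For $x\ne y$, take $r=|x-y|+\ell(x)+\ell(y)$. Averaging over $B(x,r)\subset B(y,2r)$ gives
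$$w|v(x)-v(y)|\le C\iota|x-y|+C\big(G_w(x)+G_w(y)\big).\tag{13}$$

Let $\phi_s(x)$ be the mean of $\phi$ over $B(x,s)$, with $\phi_0=\phi$, and set $\tilde\phi(x)=\phi_{\ell(x)}(x)$. We have
$$\partial_s\phi_s(x)=\operatorname{avg}_{|z|\le1}\big(v(x+sz)-v(x)\big)\cdot z.$$
So (12) gives $w|\phi_r(x)-\tilde\phi(x)|\le Cr(\iota r+e(x))$, and likewise at $y$. Integrating $\nabla\phi_r$ along the segment from $x$ to $y$, and using (12) on $B(x,2r)$, gives the same bound for $w|\phi_r(y)-\phi_r(x)-v(x)\cdot(y-x)|$. By Young's inequality,
$$w|\tilde\phi(y)-\tilde\phi(x)-v(x)\cdot(y-x)|\le C\iota|x-y|^2+C\iota^{-1}\big(G_w(x)^2+G_w(y)^2\big).\tag{14}$$

With the constant of (13), define a periodic field $u_w$ by
$$u_{w,i}(x)=\inf_y\Big\{v_i(y)+\frac Cw\big(G_w(y)+\iota|x-y|\big)\Big\}.$$
Now fix $\iota=\iota(d)$ small. By (13) and (14), a constant multiple of $G_w$ satisfies (4) at scale $w$ on all of $\mathbb R^d$. Moreover,
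$$w\,\mathrm{Lip}(u_w)\le\tfrac1{10},\qquad w|v-u_w|\le CG_w,\qquad w^2\int|v-u_w|^2\le CS(w).\tag{15}$$

**Step 3 (a recursion over time scales).** Select cubes of $\mathcal M_w$ greedily, modulo the period and in decreasing order of size, keeping their fivefold dilates disjoint. Call the resulting periodic family $\mathcal F$. Every cube of $\mathcal M_w$ lies in $11Q$ for some $Q\in\mathcal F$ at least as large as itself. Hence
$$S(w)\le11^d\sum_{Q\in\mathcal F}\ell_Q^{d+2}.\tag{16}$$
Call $\ell_Q^{d+2}$ the *weight* of $Q$. For $Q\in\mathcal F$, put $c_Q=u_w(x_Q)$ and form the configuration
$$X'_{-s}=\frac{X_{-sw}+swc_Q-x_Q}{\ell_Q},\qquad v'(z)=\frac{w\big(v(x_Q+\ell_Qz)-c_Q\big)}{\ell_Q},\qquad\mathbf P'=\ell_Q^{-d}\mathbf P.$$
We will choose $B$, then $\lambda$, then the $\tau$ of Lemma 6, and finally $\kappa_0=1+\tau^2$. Condition (a) then holds. Averaging over $Q$ with (11) and (15) gives $w|c_Q-v_Q|\le C\ell_Q$, so (b) holds whenever $B\ge B_0(d)\ge1$. By Lemma 6, every $Q\in\mathcal F$ must violate (c), (d) or (e).

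Put $\varrho(w)=2^{pd}\varepsilon^2w^{2k+2}$. This bounds $\int|R_{-sw}|^2d\mathbf P$ for $0\le s\le1$. We estimate the total weight of each kind of violation.

*Violations of (e).* Let $I_Q$ be the event in (e), and set
$$Z=X_{-\tau w}-X_0+\tau w\,u_w(X_0)=\tau w\,(u_w-v)(X_0)+R_{-\tau w}.$$
By (15), the map $\mathrm{id}-\tau wu_w$ multiplies maximum-norm distances by at least $9/10$. This has two consequences. First, on $I_Q$,
$$|Z|\ge\tfrac9{10}\cdot\tfrac52\ell_Q-2\ell_Q=\tfrac14\ell_Q.$$
Second, the translated cubes $4Q-\tau wc_Q$ are disjoint, and so the events $I_Q$ are disjoint. Therefore
$$\sum_{Q\in\mathcal F}\ell_Q^2\,\mathbf P(I_Q)\le16\int|Z|^2d\mathbf P\le C\tau^2S(w)+C\varrho(w).$$
A cube violating (e) has $\mathbf P(I_Q)>B\tau^2\ell_Q^d$. These cubes thus have total weight at most $CS(w)/B+C\tau^{-2}\varrho(w)$. Fix $B=B(d)\ge B_0$ so that $11^dC/B\le\frac12$. This fixes $c_0=c_0(d)$.

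*Violations of (d).* The cubes $5Q$ are disjoint, so the total weight is at most $2\tau^{-4}\varrho(w)$.

*Violations of (c).* Rescale $u_{w/\lambda}$ in the same way as $v$. The result is $\lambda$-Lipschitz, so a violating cube satisfies
$$w^2\int_{5Q}|v-u_{w/\lambda}|^2>c_0^2\,\ell_Q^{d+2}.$$
By (15), the total weight is at most $Cc_0^{-2}\lambda^2S(w/\lambda)$.

Insert the three estimates into (16) and absorb the term $S(w)/2$. This gives
$$S(w)\le C_1\lambda^2S(w/\lambda)+C\tau^{-4}\varrho(w),$$
where $C_1$ depends only on $d$.

**Step 4 (iteration).** Choose $\lambda\ge2$ with $\lambda^2\ge2C_1$. This fixes $\tau$ and $\kappa_0$ in terms of $d$ alone. Since $k\ge1$, we have $\varrho(w/\lambda)\le\lambda^{-4}\varrho(w)$. Iterating the recursion until $S(H/\lambda^j)=0$ gives
$$S(H)\le C\varrho(H)\sum_{j\ge0}(C_1\lambda^{-2})^j\le C\,2^{pd}\varepsilon^2H^{2k+2}.$$
By (11), one of the $2^{pd}$ unit cubes in a period satisfies $\int G_H^2\le C\varepsilon^2H^{2k+2}$. Carry $G_H$ and $\tilde\phi$ from that cube back to $\Omega$ by the corresponding reflections. By Step 2, a constant multiple of the resulting function is the required defect. ∎
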